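# SEINT on Solid Shapes: Polar Transport Discrepancies Determine Every Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEINT distance of Lin et al. (2026) compares two distributions through the one-dimensional laws of radially reweighted distance potentials. The argument that it separates isometry classes relies on point masses, so it does not cover the solids from which point clouds are sampled. We prove that SEINT is a metric on congruence classes of piecewise-constant densities with polytopal pieces, in every dimension $d\ge2$ and across dimensions. This includes all solid polytopes and histograms, with no assumption of convexity, connectedness or general position. In the plane, the same holds for all compactly supported densities. The proof combines the Kelvin symmetry of spherical shells with a transcendence theorem for distance potentials of polytopes. The polytopal hypothesis cannot be replaced by smoothness. With the monotone transport plan used to compute it, SEINT vanishes between two non-congruent polynomial densities on the ball of $\mathbb R^3$, and between two non-congruent smooth convex bodies in $\mathbb R^{16}$.

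## 1 Introduction

A shape descriptor is *complete* on a class of objects if it determines them up to isometry. Descriptors built from distances are invariant by construction, but they discard labels, and this makes completeness hard to prove. Earlier results fall into three groups.

The first group uses the *distribution of distances*. It determines generic finite point sets (Boutin & Kemper, 2004), generic convex polygons (Waksman, 1985) and, by a recent theorem of O'Hara (2026), generic non-convex polygons. Genericity is needed even for convex polygons (Mallows & Clark, 1970). Local distance distributions determine smooth plane curves when the matching between them is assumed smooth (Mémoli & Needham, 2022).

The second group uses *directional data*. A convex polytope can be recovered from its moments along known axes (Gravin et al., 2012). In $\mathbb R^3$, its covariogram determines it up to translation and point reflection (Bianchi, 2009). These results allow symmetric polytopes, but the data refer to a fixed frame.

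The third group uses *optimal transport*. The Gromov–Wasserstein distance (Mémoli, 2011) and the pairwise distance profile distance (Hur et al., 2026) are complete, but their objectives are quadratic in the coupling. SEINT (Lin et al., 2026) needs only matrix–vector products and sorting, and it is complete for finite clouds with distinct norms. Its authors also state a metric property for general measures. However, their proof (Appendix B.1, Parts 2 and 3) integrates against indicators of single points, which gives no information about a density.

**Table 1:** Completeness results for polytopal solids.

| Descriptor | Class | Dimension | Rotation-invariant | No genericity |
|---|---|---|---|---|
| Distance distribution | Polygons | $2$ | ✓ | ✗ |
| Covariogram | Convex polytopes | $\le3$ | ✗ | ✓ |
| Axial moments | Convex polytopes | Any | ✗ | ✓ |
| SEINT features (this paper) | Polytopal densities | Any $d\ge2$ | ✓ | ✓ |

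We therefore ask whether SEINT determines a solid shape. The discrete proof offers no route, because it labels each point by its norm, and in a solid a whole spherical slice shares one norm. Our contributions are the following.

1) **Completeness for Polytopes:** SEINT is a metric on polytopal densities in all dimensions (Theorem 1).

2) **Completeness in the Plane:** For $d=2$, it is a metric on all compactly supported densities (Theorem 2).

3) **Exact Counterexamples:** Theorem 2 fails for every $d\ge3$. Theorem 1 fails for smooth convex bodies, and also for the accelerated variant that uses squared distances (Section 3).

## 2 Main Results

### 2.1 Motivation and Brief Principle

For a density, every weight used by SEINT is radial. The descriptor therefore records the mean distance from a random point to each spherical shell, but not the position of that point. If the distance vanishes, some unknown, possibly many-to-many matching preserves all these means.

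We analyze the matching in three steps.

- The farthest vertices of a polytope force the matching to be algebraic.
- By Kelvin symmetry, a branch that does not send rays to rays produces a vector field annihilating a shell potential. Such a field would be algebraic, and monodromy rules this out.
- A branch that sends rays to rays matches one-dimensional projections, and these locate the vertices.

The use of monodromy to prove transcendence goes back to Newton and was developed by Arnold and Vassiliev; see Vassiliev (2002). Logarithmic terms in polyhedral potentials are familiar in geodesy (Werner, 1994). The last step uses Brion's vertex formula, as Gravin et al. (2012) do for known directions.

### 2.2 SEINT for Densities

Fix $p\ge1$ and $M>0$. Throughout, a *density* is a centered, absolutely continuous probability measure on some $\mathbb R^d$, $d\ge2$, with compact support in $\{|x|<M\}$. Two densities are *congruent* if they have the same dimension and differ by an orthogonal map.

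Let $F_\mu$ be the distribution function of $|x|$ under $\mu$. A *reference* $Z$ is a probability law on $[0,M]$, with quantile function $Q_Z$.

**Definition 1 (SEINT; Lin et al., 2026)** *The polar transport discrepancy and its distance convolution are*

$$\zeta_Z^\mu(x)=\big||x|-Q_Z(F_\mu(|x|))\big|,\qquad \phi_Z^\mu(x)=\int|x-x'|\,\zeta^\mu_Z(x')\,d\mu(x').$$

*With $\Pi(\mu,\nu)$ the set of couplings, put*

$$\mathcal L(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\sup_Z\|\phi_Z^\mu(x)-\phi_Z^\nu(y)\|_{L^p(\pi)},$$

$$\mathcal L_{\rm sort}(\mu,\nu)=\sup_Z\mathcal W_p\big((\phi_Z^\mu)_\#\mu,(\phi_Z^\nu)_\#\nu\big).$$

The first quantity is the SEINT distance. The second is what Algorithm 1 of Lin et al. approximates. Clearly $\mathcal L_{\rm sort}\le\mathcal L$.

**Remark 1** *Definition 1 transports the radial law to the reference by the monotone (north-west corner) plan, as that algorithm does. The cost $||x|-z|$ can have other optimal plans. We make no claim about the variant that admits them.*

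### 2.3 Metric Property

**Definition 2 (Polytopal Density)** *A function is* polytopal *if it equals almost everywhere a finite linear combination of indicators of compact convex polytopes.*

**Theorem 1 (Metric Property for Polytopal Densities)** *Let $\mu,\nu,\eta$ be polytopal densities, possibly of different dimensions, and let $\mathcal D$ be $\mathcal L$ or $\mathcal L_{\rm sort}$. Then:*

1) ***Identity of Indiscernibles:*** *$\mathcal D(\mu,\nu)=0$ if and only if $\mu$ and $\nu$ are congruent.*

2) ***Symmetry:*** *$\mathcal D(\mu,\nu)=\mathcal D(\nu,\mu)$.*

3) ***Triangle Inequality:*** *$\mathcal D(\mu,\nu)\le\mathcal D(\mu,\eta)+\mathcal D(\eta,\nu)$.*

**Theorem 2 (Metric Property in the Plane)** *The same conclusions hold for all densities on $\mathbb R^2$.*

The proofs are in Appendices B and C.

### 2.4 Integral-SEINT

Integral-SEINT replaces the supremum over $Z$ in $\mathcal L$ by an $L^p$ average.

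**Corollary 1** *If the references are drawn from a fixed distribution with full support in the weak topology, Theorems 1 and 2 hold for Integral-SEINT.*

Indeed, on the ball of radius $M$ we have $|\phi_Z^\mu-\phi_{Z'}^\mu|\le2M\,\mathcal W_1(Z,Z')$. If the average vanishes, the feature laws agree for a dense set of references, hence for all of them, and $\mathcal L_{\rm sort}=0$. The other axioms follow as in Appendix B.3.

## 3 Examples

We assume $M>1$, which is only a matter of scale. For densities $\mu=f\,dx$ and $\nu=g\,dy$, write $f_r(\omega)=f(r\omega)$ and define the *shell potentials*

$$U_r(x)=\int_{|\omega|=1}|x-r\omega|f_r(\omega)\,d\omega,\qquad V_r(y)=\int_{|\omega|=1}|y-r\omega|g_r(\omega)\,d\omega.$$

Suppose two maps $q_+,q_-$ on the unit sphere have the same law under the uniform measure. Suppose also that $q_+(\theta)=q_-(\theta')$ implies

$$f(s\theta)=g(s\theta'),\qquad U_r(s\theta)=V_r(s\theta')\quad\text{for all }r,s.\tag{1}$$

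Couple the uniform measures so that $q_+(\theta)=q_-(\theta')$, take equal radii, and weight by the common density. Lemma 1 below then gives $\mathcal L(\mu,\nu)=0$.

### 3.1 Polynomial Densities in Every Dimension $d\ge3$

Let

$$q_+=(x_1^2-x_2^2,\ 2x_1x_2),\qquad q_-=(2x_1x_3,\ 2x_2x_3).$$

For each pair $q=(q_1,q_2)$, take the density on the unit ball proportional to $1+\frac14(q_1+|x|^2q_2)$.

For both pairs, the form $\alpha q_1+\beta q_2$ has eigenvalues $\pm\sqrt{\alpha^2+\beta^2},0,\dots,0$. By the Cramér–Wold theorem, $q_+$ and $q_-$ have the same law on the sphere. This is a real analogue of two matrices sharing a numerical shadow (Dunkl et al., 2011). All four forms are harmonic of degree two, so the Funk–Hecke formula gives (1).

A congruence would have to carry one pair of forms to the other. Their common kernels have dimensions $d-2$ and $d-3$, so no congruence exists.

### 3.2 Smooth Convex Bodies

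We use the inequivalent Clifford systems of Ferus et al. (1981). On $\mathbb H^2=\mathbb R^8$, let $\Lambda_1,\dots,\Lambda_5$ be the maps $(u,v)\mapsto(u,-v)$ and $(u,v)\mapsto(ev,\bar eu)$ for $e=1,i,j,k$. They are traceless, symmetric, anticommuting involutions with product $\pm I$. On $\mathbb R^{16}$, set

$$P_i^\pm=\operatorname{diag}(\Lambda_i,\pm\Lambda_i),\qquad q_\pm=\sum_i(x^\top P_i^\pm x)^2,\qquad K_\pm=\{|x|^4+\varepsilon q_\pm\le1\}.$$

For small $\varepsilon>0$, these bodies are smooth and strictly convex.

Both quartics satisfy $|\nabla q|^2=16|x|^2q$ and $\Delta q=40|x|^2$. On the sphere, therefore,

$$\Delta_S\,q^k=k(16k+24)q^{k-1}-4k(4k+14)q^k.$$

Hence there are polynomials $h_k$ of degree $k$, independent of the sign, such that $h_k(q_\pm)$ is a spherical harmonic of degree $4k$. These harmonics have mean zero for $k\ge1$, so $q_+$ and $q_-$ have the same law.

By Funk–Hecke, the shell potential of $h(q_\pm)$ at $s\theta$ is a common function of $(r,s,q_\pm(\theta))$ whenever $h$ is a polynomial. Approximation in $L^1$ extends this to bounded Borel $h$. So the uniform densities on $K_\pm$ satisfy (1).

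A congruence would carry $q_+$ to $q_-$. For symmetric matrices $S$, the fourth derivative of $q$ contracted with $S\otimes S$ is a fixed multiple of

$$\sum_i\big[(\operatorname{tr}P_iS)^2+2\operatorname{tr}(P_iSP_iS)\big].$$

This is at least $-10\operatorname{tr}S^2$, with equality exactly when $S$ anticommutes with every $P_i$. The matrix exchanging the two blocks does so for $P^-$. No nonzero matrix does so for $P^+$, since it would anticommute with the product $\pm I$. Thus $K_+$ and $K_-$ are not congruent.

### 3.3 Squared Distances

The $\mathcal O(n\log n)$ variant of SEINT replaces $|x-x'|$ by $|x-x'|^2$. For centrally symmetric $\mu$, its feature is

$$|x|^2\int\zeta\,d\mu+\int|x'|^2\zeta\,d\mu,$$

which depends only on $|x|$ and the radial law. Let $C$ be a small cube away from the origin. The disjoint unions of $\pm C$ and $\pm OC$, for different rotations $O$, all have the same radial law. So this variant does not separate polytopal solids.

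## 4 Conclusion

SEINT separates polytopal densities in every dimension and arbitrary densities in the plane, although it fails on some very regular objects. Our results concern exact equality of population features and give no stability estimate. We do not know whether completeness holds for smooth solids in $\mathbb R^3$ or for area measures on polyhedral surfaces. We also do not know whether a polytope in dimension $d\ge3$ can share its features with a non-polytopal density.

## References

G. Bianchi. The covariogram determines three-dimensional convex polytopes. *Advances in Mathematics*, 220, 2009.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 32, 2004.

C. F. Dunkl, P. Gawron, J. A. Holbrook, Z. Puchała, and K. Życzkowski. Numerical shadows: measures and densities on the numerical range. *Linear Algebra and its Applications*, 434, 2011.

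D. Ferus, H. Karcher, and H.-F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Mathematische Zeitschrift*, 177, 1981.

N. Gravin, J. Lasserre, D. Pasechnik, and S. Robins. The inverse moment problem for convex polytopes. *Discrete & Computational Geometry*, 48, 2012.

L. Hörmander. *The Analysis of Linear Partial Differential Operators*, volumes I and III. Springer, 1983–1985.

Y. Hur, Y. Khoo, and J. Wang. Distance profile distance hierarchy for Gromov–Wasserstein. arXiv:2612.37398, 2026.

J. Lin, D. Xue, J. Yu, H. Xu, and C. Meng. SEINT: An efficient SE(p)-invariant transport metric driven by polar transport discrepancy-based representation. 2026.

C. L. Mallows and J. M. C. Clark. Linear-intercept distributions do not characterize plane sets. *Journal of Applied Probability*, 7, 1970.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11, 2011.

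F. Mémoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. *Studies in Applied Mathematics*, 149, 2022.

J. O'Hara. Identification of generic polygonal domains by integral-geometric invariants. arXiv:2608.02288, 2026.

V. A. Vassiliev. *Applied Picard–Lefschetz Theory*. American Mathematical Society, 2002.

P. Waksman. Plane polygons and a conjecture of Blaschke's. *Advances in Applied Probability*, 17, 1985.

R. A. Werner. The gravitational potential of a homogeneous polyhedron or don't cut corners. *Celestial Mechanics and Dynamical Astronomy*, 59, 1994.

## A Additional Background

**Analytic Functions.** "Analytic" means real analytic. An analytic function on a connected open set vanishes identically if it vanishes on a set of positive volume.

**The Distance Kernel.** Away from the origin, the Fourier transform of $|x|$ on $\mathbb R^d$ is a nonzero multiple of $|\xi|^{-d-1}$. Convolution with $|x|$ is therefore elliptic, and it preserves the singular support of a compactly supported distribution. In dimension $2m-1$, $\Delta^m|x|$ is a nonzero multiple of the Dirac mass. Any distribution whose $\Delta^m$ is constant on an open set is analytic there. See Hörmander (1983–1985).

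**Semialgebraic Sets.** We use the following facts from Bochnak et al. (1998, Chapter 2).

- Projections of semialgebraic sets are semialgebraic and have no larger dimension.
- A semialgebraic set whose fibers over $\mathbb R^d$ have dimension at most $k$ has dimension at most $d+k$.
- A discrete semialgebraic set is finite.
- A semialgebraic subset of $\mathbb R^N$ of dimension below $N$ lies in the zero set of a nonzero polynomial.

## B Proof of Theorem 1

We begin with four lemmas that hold for all densities. Write $S_r=\{|x|=r\}$ and

$$\Phi^\mu_s(x)=\int_{|x'|>s}|x-x'|\,d\mu(x')=\int_s^\infty U_r(x)\,r^{d-1}dr.$$

Let $\Gamma$ be the closed set of pairs $(x,y)$ with $\Phi_s^\mu(x)=\Phi_s^\nu(y)$ for all $s\ge0$. In equal dimensions, this means that $U_r(x)=V_r(y)$ for almost every $r$.

**Lemma 1 (Zero Set)** *The following are equivalent:*

*(i) $\mathcal L(\mu,\nu)=0$;*

*(ii) $\mathcal L_{\rm sort}(\mu,\nu)=0$;*

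*(iii) $F_\mu=F_\nu$, and some $\pi\in\Pi(\mu,\nu)$ is carried by $\Gamma$.*

*Proof.* Clearly (i) implies (ii). Under (iii), $\zeta_Z^\mu$ and $\zeta_Z^\nu$ are the same function of the radius. Integrating it against $-d\Phi_s$ gives $\phi_Z^\mu(x)=\phi_Z^\nu(y)$ on $\Gamma$, which is (i).

Assume (ii). Following Lin et al., take $Z$ to be the radial law of $\mu$. Then $\phi_Z^\mu=0$, so $\phi_Z^\nu=0$ and hence $\zeta_Z^\nu=0$, both $\nu$-almost everywhere. Since $F_\nu(|y|)$ is uniform, $|y|$ has law $Z$.

Let $R<M$ be the common maximal radius. For $s_i\ge0$ and small $t_i>0$, take

$$Q_Z(u)=R+\sum_it_i\mathbf 1\{u>F_\mu(s_i)\}.$$

Then $\phi_Z^\mu$ is a fixed function plus $\sum_it_i\Phi^\mu_{s_i}$, and likewise for $\nu$. The $k$-th moments of these features are polynomials in $t$ that agree on an open set. Their parts of degree $k$ give equality of all joint moments of the $\Phi_{s_i}$.

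Thus the sequences $(\Phi^\mu_s(x))_{s\in\mathbb Q_{\ge0}}$ and $(\Phi^\nu_s(y))_{s\in\mathbb Q_{\ge0}}$ have the same law. Couple $x$ and $y$ conditionally on this sequence, and use continuity in $s$. $\square$

**Lemma 2 (Shell Potentials)** *Let $f_r$ be integrable. Then $U_r$ is $C^1$ on $\mathbb R^d$ and analytic off $r\operatorname{supp}f_r$. Moreover:*

*(a) $U_r(x)=\frac{|x|}rU_r\big(r^2x/|x|^2\big)$, and $x\cdot\nabla U_r=\frac12U_r$ on $S_r$.*

*(b) $U_r$ is not smooth near any $x_0\in r\operatorname{supp}f_r$.*

*(c) If an analytic vector field $Y$ satisfies $Y\cdot\nabla U_r=0$ near such an $x_0$, then $Y(x_0)\cdot x_0=0$.*

*(d) For a unit vector $\theta$, the values $U_r(s\theta)$ at uncountably many $s>0$ determine the image of $f_r\,d\omega$ under $\omega\mapsto\theta\cdot\omega$.*

*Proof.* Regularity follows by differentiating under the integral. The first identity in (a) is Kelvin's, and it holds for each integrand $|x-r\omega|$. Differentiating it radially on $S_r$ gives the second.

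Part (b) follows from ellipticity, because a measure carried by a sphere is smooth only where it vanishes.

For (c), a transversal flow would move a neighborhood of $x_0$ off $S_r$ while preserving $U_r$. Then $U_r$ would be analytic near $x_0$, contradicting (b).

For (d), put $\kappa=2sr/(s^2+r^2)$. Then

$$\frac{U_r(s\theta)}{\sqrt{s^2+r^2}}=\sum_{k\ge0}\binom{1/2}{k}(-\kappa)^k\int(\theta\cdot\omega)^kf_r(\omega)\,d\omega.\tag{2}$$

No binomial coefficient vanishes, so the given values determine all the moments. $\square$

Now let $\mu$ and $\nu$ have the same dimension. A *chart* is an analytic diffeomorphism $T$ on a connected open set $\Omega\subset\mathbb R^d\setminus\{0\}$, together with a set $E\subset\Omega$ of positive volume on which $f>0$ and $(x,Tx)\in\Gamma$. Its *twist* is the vector field

$$X(x)=DT(x)^{-1}Tx-x.$$

The twist vanishes identically exactly when $T$ is locally homogeneous of degree one.

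A *polar box* is a set $B=\{s\theta\}$, where $s$ ranges over an open interval and $\theta$ over an open cap. We consider only boxes in $\Omega$ that meet $E$ in positive volume. Let $I_B$ be the open interval between the essential infimum and supremum of $|x|$ on $E\cap B$.

**Lemma 3 (Charts)** *Every chart has the following properties.*

*(a) $|Tx|=|x|$ and $X(x)\cdot x=0$ on $\Omega$.*

*(b) For almost every $r\in I_B$, we have $U_r=V_r\circ T$ on $B$ and $X\cdot\nabla U_r=0$ on $B\cap S_r$.*

*(c) Suppose $X\equiv0$. For almost every $x\in E$, put $\theta=x/|x|$ and $\theta'=Tx/|x|$. Then the law of $(|x'|,\theta\cdot x')$ under $\mu$ equals the law of $(|y'|,\theta'\cdot y')$ under $\nu$.*

*Proof.* By Fubini, for almost every $r$ we have $U_r=V_r\circ T$ almost everywhere on $E$. If such an $r$ lies in $I_B$, both components of $B\setminus S_r$ meet $E$ in positive volume. Hence

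$$U_r=V_r\circ T\text{ on }B,\quad\text{provided }V_r\circ T\text{ is analytic on }B\setminus S_r.\tag{3}$$

Suppose $|Tx|^2-|x|^2\not\equiv0$. This function is then nonzero at a density point of $E$, so there is a box $B$ on which $|x|$ and $|Tx|$ have disjoint ranges. By (3), $U_r$ is analytic on all of $B$ for almost every $r\in I_B$. Lemma 2(b) gives $\mu(E\cap B)=0$, a contradiction.

So $|Tx|=|x|$. Differentiating gives $DT^\top Tx=x$, and therefore $X\cdot x=0$. This proves (a).

Now (3) applies to every box. On $B\cap S_r$, Lemma 2(a) gives

$$X\cdot\nabla U_r(x)=Tx\cdot\nabla V_r(Tx)-x\cdot\nabla U_r(x)=\tfrac12V_r(Tx)-\tfrac12U_r(x)=0.$$

This proves (b).

If $X\equiv0$, then $T(s\theta)=s\theta'$ along each ray in a box. For almost every $x\in E\cap B$, the ray through $x$ meets $E\cap B$ in positive length. By Fubini, for almost every $r$ we have $U_r(s\theta)=V_r(s\theta')$ for uncountably many $s$. Apply Lemma 2(d) and integrate over $r$. $\square$

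**Lemma 4 (Covering by Charts)** *Let $\pi\in\Pi(\mu,\nu)$ be carried by $\Gamma$. Let $a,b$ be maps into $\mathbb R^d$, each analytic off a closed null set, with $a(x)=b(y)$ for $\pi$-almost every pair. Then the restriction of $\pi$ to $\{\det Da(x)\ne0\}$ is carried by the graphs of countably many charts $T=b^{-1}\circ a$, where $b^{-1}$ is a local analytic inverse.*

*Proof.* The image under $a$ of $\mu$ restricted to $\{\det Da\neq0\}$ is absolutely continuous. By Sard's theorem, it gives no mass to the critical values of $b$. So $\det Db(y)\neq0$ for almost every pair under consideration.

Near each such pair, the set $\{a(x)=b(y)\}$ is the graph of a diffeomorphism. Take a countable subcover and discard the graphs with zero mass. $\square$

### B.1 Transcendence of Polytopal Potentials

**Lemma 5 (Algebraic Independence)** *Let $n\ge2$, let $\rho\ge0$ be polytopal on $\mathbb R^n$, and put $\Psi=|\cdot|*\rho$. If a polynomial $P$ satisfies $P(u,\nabla\Psi(u))=0$ on a ball where $\rho$ is a positive constant, then $P=0$.*

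*Proof.* Take a cube containing $\operatorname{supp}\rho$ in its interior. Cut it by finitely many hyperplanes into cells on which $\rho$ is constant. Call the faces of codimension one *facets*, and those of codimension two *ridges*. For a co-oriented facet $F$, let $J_F$ be the jump of $\rho$ and $\delta_F$ the signed distance to its hyperplane.

The field $\nabla\Psi=|\cdot|*\nabla\rho$ is analytic off the facets with $J_F\neq0$. Fix a base point in the given ball. Call a complex polynomial vector field $h$ a *period* if analytic continuation along some loop in $\mathbb C^n$ turns $\nabla\Psi$ into $\nabla\Psi+h$. Periods form an additive group, and $P(u,\nabla\Psi+h)=0$ for each of them.

It suffices to find $n$ periods that are linearly independent at a generic $u$. For such $u$, the polynomial $P(u,\cdot)$ then vanishes on a translate of the integer span of a basis. So it vanishes identically, and $P=0$.

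**Case 1: $n$ is even.** Given $\xi\ne0$, follow a generic line parallel to $\xi$ from the ball until it first meets a facet $F$ with $J_F\ne0$. The line meets $F$ transversally, at an interior point. Near that point, $\nabla\Psi$ differs by an analytic field from

$$J_F\nabla\delta_F\int_D|u-u'|\,du',$$

where $D\subset F$ is a small disc.

Use polar coordinates in $D$ about the orthogonal projection of $u$. The upper limit $\ell>0$ of the radial integral is analytic in $u$. With $\delta=\delta_F(u)$, that integral is

$$\int_0^\ell t^{n-2}\sqrt{\delta^2+t^2}\,dt=H(\ell,\delta^2)\sqrt{\delta^2+\ell^2}+\binom{1/2}{n/2}\delta^n\log\frac{\ell+\sqrt{\delta^2+\ell^2}}{|\delta|},$$

where $H$ is a polynomial. Going once around $\delta=0$ shows that a nonzero multiple of $\delta_F^n\nabla\delta_F$ is a period. Since $\xi$ was arbitrary and $\xi\cdot\nabla\delta_F\ne0$, the normals obtained span $\mathbb R^n$. This finishes the case.

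**Case 2: $n=2m-1\ge3$.** Here $\Delta^m\Psi=c\rho$ with $c\ne0$. Near an interior point of a facet, the function

$$\Psi-\frac{cJ_F}{(2m)!}(\delta_F)_+^{2m}$$

has constant $\Delta^m$, so it is analytic. Thus $\Psi$ continues along real paths avoiding the ridges, and in each cell its continuation is $\Psi$ plus a polynomial. We may therefore compute periods at any ridge $G$ inside the cube.

Let $w$ be a complex coordinate on the normal plane of $G$, vanishing on $G$. With jumps taken counterclockwise, put

$$N_G=\sum_{F\supset G}J_F\,\delta_F^{2m}.$$

The jumps sum to zero, so $\Delta^mN_G=0$ and $N_G$ has no term $w^m\bar w^m$. Hence

$$N_G=\beta+\bar\beta,\qquad\beta=\sum_{j=1}^m\beta_jw^{m+j}\bar w^{m-j}.$$

Let $H(w)$ be the sum of $J_F\delta_F^{2m}$ over the facets crossed in turning counterclockwise from a fixed ray to $w$. The function

$$H-\frac{\beta\log w-\bar\beta\log\bar w}{2\pi i}$$

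is single-valued, because both terms gain $N_G$ in a full turn. It is $C^{2m-1}$, and its derivatives of order $2m$ are locally integrable. The operator $\Delta^m=4^m\partial_w^m\partial_{\bar w}^m$ annihilates the logarithmic terms, so it sends this function to $(2m)!\,\rho$ plus a constant.

Consequently, in one cell near an interior point of $G$, $\Psi$ is a nonzero multiple of $\beta\log w-\bar\beta\log\bar w$ plus a function analytic across $G$. In $\mathbb C^n$, the coordinates $w$ and $\bar w$ are independent, and we can circle their zero sets separately. So nonzero multiples of $\nabla\beta$ and $\nabla\bar\beta$ are periods.

If $N_G\ne0$, then $\beta$ and $\bar\beta$ are non-proportional binary forms of equal degree. Their gradients therefore span the complexified normal plane at a generic point. It remains to show that no real $\xi\neq0$ is parallel to every ridge with $N_G\neq0$.

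Suppose there is such a $\xi$. Consider the cellular chain with polynomial coefficients

$$\gamma=\sum_FJ_F\delta_F^{2m}[F],\qquad\text{so that}\qquad\partial\gamma=\sum_G\pm N_G[G].$$

Assume first that some $N_G\ne0$, and let $L$ be the affine span of $G$. Follow a generic line in $L$ through $G$, parallel to $\xi$, until it leaves the last ridge of $L$ with nonzero coefficient. It leaves through an $(n-3)$-face $G'$ that is not parallel to $\xi$. Any ridge that contains $G'$ and is parallel to $\xi$ lies in $L$. So exactly one ridge contributes to the coefficient of $G'$ in $\partial\partial\gamma$, contradicting $\partial\partial\gamma=0$.

Therefore $\partial\gamma=0$. The cube is acyclic, so $\gamma$ is a boundary. In other words, some compactly supported piecewise polynomial $K$ jumps by $J_F\delta_F^{2m}$ across every facet $F$. Its derivatives of order below $2m$ have no jumps, so the distribution $\Delta^mK$ can be computed cell by cell.

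The piecewise polynomial $\Delta^mK-(2m)!\,\rho$ is then the same polynomial in adjacent cells. It has compact support, so it is zero. Integrating gives $\int\rho=0$, which is false. $\square$

Now let $f$ be a polytopal density with maximal radius $R$. By strict convexity of the ball, $\operatorname{supp}f\cap S_R$ is a finite set $\{v_1,\dots,v_N\}$. Near $v_j$ we have $f(v_j+z)=f^j(z)$, where $f^j$ is homogeneous of degree zero. Its support is a closed cone on which $z\cdot v_j<0$ for $z\ne0$. Thus $f^j$ restricts to a nonzero polytopal function on the hyperplane

$$\Sigma_j=\{z:z\cdot v_j=-R\}.$$

Let $W(x)$ be the component orthogonal to $x$ of $\nabla U_r(x)$, evaluated at $r=|x|$. By dominated convergence, $W$ is continuous for $x\ne0$.

**Lemma 6** *Let $d\ge3$. No semialgebraic set $\mathcal S\subset\mathbb R^d\times\mathbb R^d$ of dimension at most $2d-2$ contains $(x,W(x))$ for $\mu$-almost every $x$ near $v_1$.*

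*Proof.* Put $n=d-1$ and rotate so that $v_1=Re_d$. Let $W'$ consist of the first $n$ coordinates of $W$. If $\mathcal S$ exists, projecting it to $\mathbb R^{2d-1}$ gives a polynomial $P\ne0$ with $P(x,W'(x))=0$ for $\mu$-almost every $x$ near $v_1$. By continuity, this holds near $v_1$ throughout the open cells where $f>0$.

Put $x_\tau=v_1+\tau(u,-1)$, $\rho(u)=f^1(u,-1)$ and $\Psi=|\cdot|*\rho$. With $r=|x_\tau|$, we have

$$\nabla U_r(x_\tau)=r^{-n}\int_{S_r}\frac{x_\tau-x'}{|x_\tau-x'|}f(x')\,dS(x').$$

Substitute $x'=v_j+\tau z$ near each $v_j$. The sphere becomes

$$2z\cdot v_j+\tau|z|^2=-2R+\tau(|u|^2+1),$$

which converges smoothly to $\Sigma_j$ on bounded sets as $\tau\downarrow0$. The part carrying mass stays bounded. The term $j=1$ yields $\nabla\Psi(u)$ in the limit. In each other term, the unit vector tends to a constant. Dominated convergence gives

$$(R/\tau)^nW'(x_\tau)\longrightarrow\nabla\Psi(u)+c$$

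for a constant vector $c$.

Now expand

$$P\big(v_1+\tau(u,-1),(\tau/R)^n\xi\big)=\tau^kP_0(u,\xi)+O(\tau^{k+1}),$$

where $P_0$ is a nonzero polynomial. Dividing by $\tau^k$ and passing to the limit gives $P_0(u,\nabla\Psi(u)+c)=0$ on a ball where $\rho$ is a positive constant. This contradicts Lemma 5. $\square$

### B.2 Proof of Identity of Indiscernibles

Orthogonal maps preserve norms and distances, so congruent densities are at distance zero.

Conversely, suppose $\mathcal L_{\rm sort}(\mu,\nu)=0$ and take $\pi$ from Lemma 1. Both densities have the same maximal radius $R$. Let their dimensions be $d\ge d'$. If $d=2$, Theorem 2 applies, and its proof uses only Lemmas 1–4. So assume $d\ge3$.

**Part 1** *There are semialgebraic maps $a,b$ into $\mathbb R^d$, analytic off finite sets, such that $a(x)=b(y)$ for $\pi$-almost every pair and $\det Da\not\equiv0$. Moreover, $d'=d$.*

*Proof.* Let $t(r,z)$ be the small root of $R^2-2Rt+t^2|z|^2=r^2$. It is analytic near $r=R$ and vanishes there. For $r\le R$ close to $R$,

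$$\Phi^\mu_r(x)=\sum_j\int_{\Sigma_j}f^j(z)\int_0^{t(r,z)}|x-v_j-tz|\,t^{d-1}\,dt\,dz.$$

On the connected set $\Omega_0=\mathbb R^d\setminus\{v_1,\dots,v_N\}$, this gives an expansion

$$\Phi_r^\mu(x)=\sum_ka_k(x)(R-r)^k,$$

whose radius of convergence is locally bounded below. Each $a_k$ is a finite linear combination of partial derivatives of the functions $|x-v_j|$. It is therefore analytic and semialgebraic. Define $b_k$ in the same way for $\nu$. Then $a_k(x)=b_k(y)$ for $\pi$-almost every pair.

Suppose the gradients $\nabla a_k$ span $\mathbb R^d$ at no point. Apply Cramer's rule to a subfamily of maximal rank. This gives an analytic semialgebraic field $Y\not\equiv0$ on $\Omega_0$ with $Y\cdot\nabla a_k=0$ for all $k$.

Sum the series on a small ball about the origin and on a small ball outside $S_R$, and differentiate in $r$. For some $\varepsilon>0$ and all $r\in(R-\varepsilon,R)$, we get $Y\cdot\nabla U_r=0$ on both balls. Analyticity on each side of $S_r$, and continuity across it, extend this identity to $\Omega_0$.

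By Lemma 2(c), $Y\cdot x=0$ on an open set, hence on $\Omega_0$. So for $R-\varepsilon<|x|<R$, the point $(x,W(x))$ lies in

$$\{(x,\xi):x\in\Omega_0\setminus\{0\},\ \xi\cdot x=0,\ \xi\cdot Y(x)=0\}.$$

The fibers have dimension $d-2$ where $Y\ne0$. They have dimension $d-1$ over the zero set of $Y$, which itself has dimension at most $d-1$. The whole set has dimension at most $2d-2$, contradicting Lemma 6.

Thus some $a=(a_{k_1},\dots,a_{k_d})$ has nonzero Jacobian almost everywhere. Put $b=(b_{k_1},\dots,b_{k_d})$. The measure $b_\#\nu=a_\#\mu$ is absolutely continuous on $\mathbb R^d$, which forces $d'=d$. $\square$

**Part 2** *Some chart has zero twist.*

*Proof.* By Lemma 4, $\pi$ is carried by countably many charts $T=b^{-1}\circ a$. Call $(x,y)$ *regular* if $a(x)=b(y)$ and both Jacobians are nonzero. For fixed $x$, the regular partners $y$ form a discrete semialgebraic set, so there are finitely many of them. The twist of the chart through a regular pair is the semialgebraic function

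$$X(x,y)=Da(x)^{-1}Db(y)\,y-x.$$

Let $\mathcal S$ be the set of $(x,\xi)$ with $x\neq0$ and $\xi\cdot x=0$ for which some regular partner $y$ satisfies

$$X(x,y)\ne0,\qquad X(x,y)\cdot x=0,\qquad X(x,y)\cdot\xi=0.$$

This set is semialgebraic. Each fiber is a finite union of subspaces of dimension $d-2$, so $\dim\mathcal S\le2d-2$.

If $X(x,y)\ne0$ for $\pi$-almost every pair, Lemma 3(a,b) puts $(x,W(x))$ in $\mathcal S$ for $\mu$-almost every $x$. Lemma 6 forbids this. So the twist of some chart vanishes on a set of positive volume, and hence identically. $\square$

**Part 3** *The densities are congruent.*

*Proof.* On a box of this chart, $T(s\theta)=s\,t(\theta)$, where $t$ is a local diffeomorphism of the sphere. By Lemma 3(c), there is a set $\Theta$ of directions, of positive measure, such that

$$\int e^{-\lambda\theta\cdot x}d\mu(x)=\int e^{-\lambda t(\theta)\cdot y}d\nu(y)\qquad(\theta\in\Theta,\ \lambda\in\mathbb R).\tag{4}$$

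Write $f$ and $g$ as positive combinations of indicators of simplices. For a simplex $\sigma$, Brion's formula reads

$$\int_\sigma e^{-\xi\cdot x}dx=d!\,|\sigma|\sum_v\frac{e^{-\xi\cdot v}}{\prod_{v'\ne v}\xi\cdot(v'-v)},$$

where $v$ and $v'$ range over the vertices. The left side of (4) is therefore

$$\lambda^{-d}\sum_vc_v(\theta)e^{-\lambda\theta\cdot v}$$

with rational functions $c_v$. The right side has the same form, with vertices $w$.

If $v$ is a vertex of the convex hull of $\operatorname{supp}f$, then $c_v\not\equiv0$. Indeed, all its terms are positive when $v$ is the unique minimizer of $\theta\cdot x$ on the support. Choose linearly independent hull vertices $z_1,\dots,z_d$.

Remove a null set from $\Theta$ so that the numbers $\theta\cdot v$ are distinct, the numbers $t(\theta)\cdot w$ are distinct, and $c_{z_i}(\theta)\ne0$ for each $i$. Linear independence of exponentials gives vertices $w_i$ with

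$$\theta\cdot z_i=t(\theta)\cdot w_i,\qquad i=1,\dots,d.$$

There are finitely many choices of $(w_i)$, so one choice works on a set of positive measure. On that set, $\theta=O\,t(\theta)$ for a fixed matrix $O$. This matrix preserves length on a subset of the sphere of positive measure, so it is orthogonal.

By (4), the Laplace transforms of $\mu$ and $O_\#\nu$ agree on a set of positive volume. They are entire, so $\mu=O_\#\nu$. $\square$

### B.3 Proof of Symmetry and Triangle Inequality

Symmetry is immediate. The feature $\phi_Z^\mu$ depends only on $\mu$ and $Z$, so $\mathcal L_{\rm sort}$ is a supremum of pseudometrics.

For $\mathcal L$, glue a coupling of $(\mu,\eta)$ to a coupling of $(\eta,\nu)$, as Lin et al. do. Apply Minkowski's inequality for each $Z$, then take the supremum over $Z$ and the infimum over the two couplings. $\square$

## C Proof of Theorem 2

Only the identity of indiscernibles remains. Take $\pi$ from Lemma 1. If both densities are radial, equality of the radial laws gives $\mu=\nu$. Otherwise we may assume that

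$$A=\{r:f_r\text{ is integrable and not almost everywhere constant}\}$$

has positive measure. We use polar coordinates $(s,\theta)$.

For $r\in A$ and $0<s\ne r$, the analytic function $U_r(s,\cdot)$ is non-constant. To see this, note that the coefficient of $\kappa^k\cos^k\theta$ in the kernel of (2) is negative for every $k\ge1$. The Fourier coefficients of $\cos^k\theta$ are nonnegative, and the $k$-th is positive. So the kernel annihilates no nonzero frequency.

**Part 1** *The restriction of $\pi$ to $\{|x|\in A\}$ is carried by countably many charts.*

*Proof.* Call $r$ *good* if $f_r$ and $g_r$ are integrable and $U_r(x)=V_r(y)$ for $\pi$-almost every pair. Almost every $r$ is good. Choose a countable set $\mathcal C$ of good radii for which the points $(r,f_r)\in\mathbb R\times L^1$ are dense among all good ones.

Let $N$ be the set of $x$ with $|x|\in A$ such that

$$\det(\nabla U_r(x),\nabla U_{r'}(x))=0\tag{5}$$

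for all $r,r'\in\mathcal C$. By continuity, (5) holds on $N$ for all good $r,r'$. By Lemma 4, applied to the maps $(U_r,U_{r'})$ and $(V_r,V_{r'})$, it suffices to show that $N$ is null.

Suppose it is not. The image of area on $N$ under $|x|$ is absolutely continuous. Hence there is a good $r\in A$ such that $N$ has positive area in arbitrarily thin annuli on each side of $S_r$. Take a good $r'\in A$ with $r'\ne r$. By analyticity on both sides, (5) holds in a neighborhood of $S_r$.

Apply Lemma 2(c) to $\nabla U_{r'}$ rotated through a right angle. It gives $\partial_\theta U_{r'}=0$ on the infinite set $r\operatorname{supp}f_r$. So $U_{r'}(r,\cdot)$ is constant, contradicting $r'\in A$. $\square$

**Part 2** *Every chart with $E\subset\{|x|\in A\}$ has zero twist.*

*Proof.* Otherwise choose a box $B$ on which $X$ never vanishes. Write $T(s,\theta)=(s,t_s(\theta))$ there, so that $\partial_st_s\ne0$. Fix $r\in A\cap I_B$ satisfying Lemma 3(b). Then $U_r$ is constant on the arc $B\cap S_r$.

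On $S_r$ the kernel is $2r|\sin(\theta/2)|$, so in the sense of distributions

$$\big(\partial_\theta^2+\tfrac14\big)U_r(r,\cdot)=2rf_r.$$

Hence $f_r$ is constant on the arc. Subtracting this constant from $f_r$ does not change $\partial_\theta U_r$, which is therefore analytic on all of $B$.

Since $r\in A$, we can write $\partial_\theta U_r=(s-r)^ke(s,\theta)$, where $e$ is analytic and $e(r,\theta_0)\ne0$ for some $\theta_0$. Thus $U_r(s,\cdot)$ is injective on a fixed neighborhood of $\theta_0$ for all $s\ne r$ close to $r$.

Put $s^*=r^2/s$. Kelvin symmetry of both potentials gives

$$U_r(s,\theta_0)=\tfrac srV_r\big(s^*,t_{s^*}\theta_0\big)=V_r\big(s,t_{s^*}\theta_0\big)=U_r\big(s,t_s^{-1}t_{s^*}\theta_0\big).$$

By injectivity, $t_s(\theta_0)=t_{s^*}(\theta_0)$ for $s$ near $r$. Differentiating at $s=r$ gives $\partial_st_s(\theta_0)=0$ there, a contradiction. $\square$

**Part 3** *The densities are congruent.*

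*Proof.* By Parts 1 and 2, for $\pi$-almost every pair with $|x|\in A$ we have $|y|=|x|$, and Lemma 3(c) holds for the angles $\theta,\theta'$ of $x,y$. Since the radial laws agree, the events $|x|\in A$ and $|y|\in A$ coincide up to a $\pi$-null set.

Choose $k\ge1$ and a bounded real function $h$, vanishing off $A$, such that

$$c=\int h(|x|)e^{-ik\arg x}\,d\mu(x)\ne0.$$

Define $c'$ in the same way for $\nu$. Since $\cos k\alpha$ is a polynomial in $\cos\alpha$, Lemma 3(c) gives

$$\operatorname{Re}(ce^{ik\theta})=\operatorname{Re}(c'e^{ik\theta'})\tag{6}$$

for the pairs above. Multiply by $h(|x|)=h(|y|)$ and integrate against $\pi$. The result is $|c|^2=|c'|^2$.

Equation (6) now forces $\theta'=\pm\theta+\alpha$, with $\alpha$ in a finite set modulo $2\pi$. So for one orthogonal map $O$, we have $x=Oy$ on a set of these pairs with positive mass.

By Lemma 3(c), $\mu$ and $O_\#\nu$ have equal projections in a set of directions of positive measure. Their Laplace transforms are entire and agree on a set of positive area. Hence $\mu=O_\#\nu$. $\square$
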